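\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Win}{\mathrm{Win}}
\newcommand{\Sum}{\mathrm{Sum}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem*{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Lasso Mean-Payoff Games Without Gadgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A lasso mean-payoff game is played on a weighted graph until some vertex is
visited twice, and its payoff is the average weight of all edges traversed.
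\.Zyndul proved that deciding whether such a game has a non-negative value is
$\PSPACE$-complete, even in the absence of negative cycles. We give a simpler
proof of this theorem. Our reduction from quantified Boolean formulas uses one
vertex per literal, one per clause, and an initial vertex. Every move after the
first has weight $1$, so the maximising player only needs the play to last long
enough. The condition for her to succeed, written out move by move, is the input
formula.
\end{abstract}

\section{Introduction}

Stopping a game at the first repeated vertex is a classical way to analyse games
of infinite duration. Ehrenfeucht and Mycielski~\cite{EM79} used it for
mean-payoff games, and Aminof and Rubin~\cite{AR14} developed it into a general
theory of \emph{first-cycle games}. When the payoff is the average weight of the
cycle just closed, the threshold problem belongs to $\NP\cap\coNP$~\cite{ZP96}.

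\.Zyndul~\cite{Zyn26} recently studied the \emph{lasso semantics}, in which the
path leading to the cycle counts as well. His main theorem
\cite[Theorem~3]{Zyn26} states that the problem with threshold $0$ then becomes
$\PSPACE$-complete, even on arenas with no negative cycles.

\textbf{Our result.} We reprove this theorem in full, relying only on the
$\PSPACE$-hardness of quantified Boolean formulas in conjunctive normal form.

The proof in~\cite{Zyn26} follows the reduction for generalised geography
\cite{Sch78,LS80} (see also~\cite[Chapter~19]{Pap94}). The players record an
assignment by walking through a chain of diamond-shaped variable gadgets. Then
Adam picks a clause, and Eve jumps back to one of its literals to test whether it
has been visited. The diamonds control what follows the test: since their
branches rejoin, a jump to an unvisited literal prolongs the play by exactly one
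move. In~\cite{Zyn26} this move is penalised, and the penalties are balanced by
rewards elsewhere so that no cycle is negative. Starting from geography itself,
as is done for another objective in~\cite[Theorem~2]{AR14}, would only move the
gadgets into the cited result.

Our observation is that nothing after the test needs to be controlled if
\emph{every} further move is good for Eve. We charge her once, on the first
move, and give all other edges weight $1$. She wins as soon as the play survives
the test, wherever it goes next. The diamonds and the balancing of weights both
disappear, and there are no negative cycles because no negative edge lies on a
cycle. For a 3-CNF formula with $n$ variables and $m$ clauses, the arena has
$2n+m+1$ vertices, compared with $3n+4m+3$ in~\cite{Zyn26}.

\textbf{Earlier ideas.} Storing an assignment in the set of visited vertices, and
testing it by edges from clauses back to literals, comes from the geography
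reduction. Measuring the length of a play by a negative first edge followed by
edges of weight $1$ comes from \.Zyndul's $\NP$-hardness proof for one-player
games~\cite[Proposition~5]{Zyn26}. Our contribution is to combine the two and to
notice that the gadgets can then be dropped. The upper bound is the standard one.

\section{Preliminaries}

An \emph{arena} is a finite directed multigraph $(V,E)$ with integer edge weights
written in binary, an initial vertex $v_0$, and a partition of $V$ into the
vertices $V_\exists$ of \emph{Eve} and the vertices $V_\forall$ of \emph{Adam}.
The set $E(v)$ of edges leaving $v$ is required to be non-empty for every $v$.

A \emph{lasso mean-payoff game} $\G$ on this arena starts at $v_0$. In each move,
the owner of the current vertex picks an outgoing edge, and the game stops when a
vertex is reached for the second time. Thus a \emph{play} is a path from $v_0$
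whose vertices are distinct, except that the last may repeat an earlier one. If
it does, the play is \emph{maximal}. We write $|\rho|$ for the number of edges of
a play $\rho$ and $\Sum(\rho)$ for their total weight. Note that
$|\rho|\le|V|$.

A \emph{strategy} of a player selects the next edge for each non-maximal play
ending in a vertex of that player. Strategies $\sigma$ of Eve and $\tau$ of Adam
produce a maximal play $\rho_{\sigma,\tau}$, and the \emph{value} of the game is
\[
  \val_\G(v_0)=\max_\sigma\min_\tau
  \frac{\Sum(\rho_{\sigma,\tau})}{|\rho_{\sigma,\tau}|}.
\]

\begin{question}[Threshold problem with threshold $0$]
Does a given lasso mean-payoff game $\G$ satisfy $\val_\G(v_0)\ge0$?
\end{question}

Let $\Win(\rho)$ be the statement that, continuing from the play $\rho$, Eve can
force a maximal play of non-negative total weight. An average has the same sign
as the corresponding sum, so $\val_\G(v_0)\ge0$ is equivalent to $\Win(v_0)$. For
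a play $\rho$ ending in $v$, backward induction gives
\begin{equation}\label{eq:win}
  \Win(\rho)\iff
  \begin{cases}
    \Sum(\rho)\ge0
      & \text{if $\rho$ is maximal},\\
    \exists e\in E(v):\ \Win(\rho e)
      & \text{if $\rho$ is not maximal and $v\in V_\exists$},\\
    \forall e\in E(v):\ \Win(\rho e)
      & \text{if $\rho$ is not maximal and $v\in V_\forall$}.
  \end{cases}
\end{equation}
As in~\cite[Theorem~2]{AR14} and~\cite[Proposition~1]{Zyn26}, this recursion
yields the upper bound.

\begin{proposition}\label{prop:upper}
Whether a lasso mean-payoff game $\G$ satisfies $\val_\G(v_0)\ge0$ can be decided
in polynomial space.
\end{proposition}

\begin{proof}
Evaluate $\Win(v_0)$ recursively by~\eqref{eq:win}, trying the outgoing edges one
at a time. The recursion has depth at most $|V|$, and each level keeps one edge
and one truth value. At a maximal play, we add at most $|V|$ weights from the
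input.
\end{proof}

\section{Mean-Payoff}

We now prove the matching lower bound. The source problem is to decide the truth
of a formula
\[
  \Phi=Q_1x_1\,\cdots\,Q_nx_n\;(C_1\wedge\dots\wedge C_m),
\]
where $n,m\ge1$, each $Q_i$ is $\exists$ or $\forall$, and each clause $C_j$ is a
non-empty disjunction of literals over $x_1,\dots,x_n$. This problem is
$\PSPACE$-complete~\cite{SM73} (see also~\cite[Chapter~19]{Pap94}).

\begin{theorem}[\.Zyndul~\cite{Zyn26}]\label{thm:main}
Deciding whether a lasso mean-payoff game $\G$ satisfies $\val_\G(v_0)\ge0$ is
$\PSPACE$-complete. It remains $\PSPACE$-hard when the arena has no cycle of
negative weight.
\end{theorem}

\begin{proof}
Membership is Proposition~\ref{prop:upper}. For hardness, we turn a formula
$\Phi$ as above into a game $\G_\Phi$. The idea is that visiting a literal makes
it \emph{false}, and Eve needs an unvisited literal to keep the play going.

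The vertices of $\G_\Phi$ form the layers
\[
  L_0=\{v_0\},\qquad
  L_i=\{x_i,\neg x_i\}\quad(1\le i\le n),\qquad
  L_{n+1}=\{C_1,\dots,C_m\}.
\]
\begin{itemize}
  \item For $0\le i\le n$, every vertex of $L_i$ has an edge to every vertex of
        $L_{i+1}$. Every clause has an edge to each of its literals.
  \item For $1\le i\le n$, the layer $L_{i-1}$ belongs to Eve if $Q_i=\exists$
        and to Adam if $Q_i=\forall$. Adam owns $L_n$, and Eve owns $L_{n+1}$.
  \item The two edges leaving $v_0$ have weight $-(n+2)$. All other edges have
        weight $1$.
\end{itemize}
Figure~\ref{fig:game} shows an example. The arena is computable in polynomial
time, and each of its vertices has an outgoing edge. No edge enters $v_0$, so
every cycle consists of edges of weight $1$ and is positive.

\begin{figure}[ht]
  \centering
  \begin{tikzpicture}[
      eve/.style={circle,draw,minimum size=9mm,inner sep=0pt},
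      adam/.style={rectangle,draw,minimum size=8mm,inner sep=1pt},
      arr/.style={->,>=stealth}]
    \node[adam] (v)  at (0,0)      {$v_0$};
    \node[eve]  (p1) at (2.4,0.8)  {$x_1$};
    \node[eve]  (n1) at (2.4,-0.8) {$\neg x_1$};
    \node[adam] (p2) at (4.8,0.8)  {$x_2$};
    \node[adam] (n2) at (4.8,-0.8) {$\neg x_2$};
    \node[eve]  (c1) at (7.2,0.8)  {$C_1$};
    \node[eve]  (c2) at (7.2,-0.8) {$C_2$};
    \draw[arr] (v) -- node[above] {\small $-4$} (p1);
    \draw[arr] (v) -- node[below] {\small $-4$} (n1);
    \foreach \s/\t in {p1/p2,p1/n2,n1/p2,n1/n2,p2/c1,p2/c2,n2/c1,n2/c2}
      {\draw[arr] (\s) -- (\t);}
    \draw[arr] (c1) to[bend right=25] (p2);
    \draw[arr] (c1) to[bend right=40] (p1);
    \draw[arr] (c2) to[bend left=25]  (n2);
    \draw[arr] (c2) to[bend left=40]  (n1);
  \end{tikzpicture}
  \caption{The whole arena for
  $\forall x_1\exists x_2\,\bigl((x_1\vee x_2)\wedge(\neg x_1\vee\neg x_2)\bigr)$.
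  Eve moves at circles and Adam at squares. Weights equal to $1$ are omitted.}
  \label{fig:game}
\end{figure}

\begin{claim}\label{clm:correct}
We have $\val_{\G_\Phi}(v_0)\ge0$ exactly when $\Phi$ is true.
\end{claim}

\begin{proof}[Proof of claim]
Each of the first $n+1$ moves enters a new layer, so none of them ends the play.
Hence every maximal play begins with $n+2$ moves
\[
  v_0\to l_1\to\dots\to l_n\to C\to l,
\]
where $l_i\in L_i$, $C\in L_{n+1}$, and $l$ is a literal of $C$. These moves have
total weight $-(n+2)+(n+1)=-1$. If $l\in\{l_1,\dots,l_n\}$, the play stops here
and its sum is negative. Otherwise it continues for at least one move. All
further moves have weight $1$, so the final sum is non-negative whatever the
players do.

Applying~\eqref{eq:win} to the first $n+2$ moves, we see that $\Win(v_0)$ is
equivalent to
\begin{equation}\label{eq:unfold}
  Q_1\,l_1\in L_1\ \cdots\ Q_n\,l_n\in L_n\quad
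  \forall C\in L_{n+1}\quad\exists\,l\in C:\quad
  l\notin\{l_1,\dots,l_n\}.
\end{equation}
Identify each choice of $l_i\in L_i$ with the truth value of $x_i$ that makes
$l_i$ false. The true literals are then precisely those outside
$\{l_1,\dots,l_n\}$, so~\eqref{eq:unfold} is the formula $\Phi$.
\end{proof}

Thus $\Phi\mapsto\G_\Phi$ is the required reduction.
\end{proof}

\begin{remark}
The reduction in~\cite{Zyn26} uses only the weights $-1$, $0$ and $1$. Ours also
works with bounded weights. Give \emph{all} edges of $\G_\Phi$ weight $1$, and
start the game at the beginning of a fresh path that leads to $v_0$ along $n+3$
edges of weight $-1$. The new edges lie on no cycle. When Eve has chosen $l$, the
total weight is again $-(n+3)+(n+2)=-1$, and the rest of the proof of
Claim~\ref{clm:correct} is unchanged. Hence the problem is $\PSPACE$-hard even
when all weights are $\pm1$ and no negative edge lies on a cycle.
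\end{remark}

\begin{thebibliography}{9}

\bibitem{AR14}
B.~Aminof and S.~Rubin (2014): \emph{First Cycle Games}. arXiv:1404.0843.
Journal version in Information and Computation 254 (2017). Theorem numbers refer
to the arXiv version.

\bibitem{EM79}
A.~Ehrenfeucht and J.~Mycielski (1979): \emph{Positional strategies for mean
payoff games}. International Journal of Game Theory 8(2), pp.~109--113.

\bibitem{LS80}
D.~Lichtenstein and M.~Sipser (1980): \emph{GO is polynomial-space hard}.
Journal of the ACM 27(2), pp.~393--401.

\bibitem{Pap94}
C.~H.~Papadimitriou (1994): \emph{Computational Complexity}. Addison-Wesley.

\bibitem{Sch78}
T.~J.~Schaefer (1978): \emph{On the complexity of some two-person
perfect-information games}. Journal of Computer and System Sciences 16(2),
pp.~185--225.

\bibitem{SM73}
L.~J.~Stockmeyer and A.~R.~Meyer (1973): \emph{Word problems requiring
exponential time}. In: Proceedings of STOC 1973, pp.~1--9.

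\bibitem{ZP96}
U.~Zwick and M.~Paterson (1996): \emph{The complexity of mean payoff games on
graphs}. Theoretical Computer Science 158, pp.~343--359.

\bibitem{Zyn26}
K.~\.Zyndul (2026): \emph{Lasso Games}. In: Proceedings of GandALF 2026,
EPTCS 454, pp.~200--216. arXiv:2610.15480.

\end{thebibliography}

\end{document}
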